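\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PDC}{\mathrm{PDC}}
\newcommand{\DQC}{\mathrm{DQC}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\F}{\mathbb{F}}

\title{Private debates are short:\\ bounded-error verification of Boolean circuits\\ with nearly logarithmic communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A judge can settle a debate about a circuit of size $s$ by inspecting $\log s+3$ bits, but the protocol that achieves this first writes out a transcript of length $s$. We show that the transcript is unnecessary if the judge has secret coins and a private channel to each debater. Every fan-in two circuit of size $s$ has a bounded-error debate in which all three parties together send $O(\log s\log\log s)$ bits. The honest debater performs $O(s)$ field operations, the dishonest debater is unbounded, and no cryptography is used. Earlier unconditional protocols send $\polylog(s)$ bits.

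The bound is nearly tight for every function $f$ that depends on all its variables: the shortest private debate for $f$ has length between $\Omega(\log\size(f))$ and $O(\log\size(f)\log\log\size(f))$. Private debate therefore characterises the logarithm of circuit size up to a doubly logarithmic factor. For circuits that put $\lambda$-bit questions to a deterministic oracle, such as a model of human judgment, the whole debate takes $\lambda+O(\log s\log\log s)$ bits and one oracle call. More than $\lambda-2$ bits are necessary if the output depends on the entire oracle. A second protocol lets the judge read only $\lambda+O(\log s)$ bits, out of $\lambda+O(\log^3 s)$ sent.
\end{abstract}

\section{Introduction}

In AI safety via debate \cite{ICA18}, two powerful models argue for opposite answers, and a much weaker judge decides between them. The judge's attention is the scarce resource. Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy \cite{BIMNPS26} measure it by \emph{debate query complexity} ($\DQC$), the number of bits of the input and transcript that the judge inspects. They prove that $\DQC(f)\le\log s+3$ if $f$ has a circuit of size $s$, and that $O(\log n)$ queries characterise $\mathsf{PSPACE/poly}$.

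These results rest on \emph{cross-examination} \cite{BC20,BIP23}. One debater commits to the entire computation, and the other points at a mistake. The commitment must be enforced, either by storing a transcript as long as the computation or by questioning independent copies of a debater. Without it, the protocol of \cite{BIP23} for time $T$ and space $S$ has the judge read $O(S\log T)$ bits. The free transcript also affects the second aim of \cite{BIMNPS26}, which is to recast circuit lower bounds as an information-theoretic game, as Karchmer and Wigderson \cite{KW90} did for depth. A lower bound on $\DQC$ gives a lower bound on size, but $\DQC$ is logarithmic even for $\mathsf{PSPACE}$-complete problems, which are believed to need exponentially large circuits.

We ask what happens when \emph{every} bit is charged, whoever sends it. If the debate is public, $c$ bits only decide functions of depth $O(c\log c)$ (Theorem~\ref{thm:public}). We therefore let the judge toss secret coins and talk to each debater out of the other's hearing. Write $\PDC(f)$, the \emph{private debate complexity} of $f$, for the least total number of bits needed to decide $f$ with error at most $1/3$. Our main result is that the whole conversation can be nearly as short as the part that the judge reads in \cite{BIMNPS26}.

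\begin{theorem*}
For every Boolean function $f$ that depends on all of its $n\ge4$ variables,
\[
\Omega(\log\size(f))\;\le\;\PDC(f)\;\le\;O(\log\size(f)\cdot\log\log\size(f)).
\]
\end{theorem*}

The new part is the upper bound (Theorem~\ref{thm:main}). Its honest debater evaluates the circuit once and then performs linearly many field operations. Its dishonest debater is computationally unbounded, remembers everything, and is never copied or rewound. We do not know whether the $\log\log$ factor can be removed.

The protocol treats gates as black boxes, so it applies to computations that consult a deterministic oracle for human judgment, provided that the honest debater can query the oracle too. With questions of $\lambda$ bits, a time-$T$ computation has a debate of $\lambda+O(\log T\log\log T)$ bits that uses one human judgment. Suppose that $\log T\log\log T=o(\lambda)$ and that the output depends on the entire oracle. Then the optimal length is $(1+o(1))\lambda$ (Corollary~\ref{cor:oracle}): to first order, the debate is as long as the one question that the human is asked. These results bear on the open problems of \cite{BIMNPS26} about bounded debaters, human oracles and tools from communication complexity.

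Competing provers with private channels go back to Feige, Shamir and Tennenholtz \cite{FST88}. Feige and Kilian \cite{FK97} proved that a polynomial-time referee can then decide $\mathsf{EXP}$. The closest work to ours is that of Kol and Raz \cite{KR14}. For a circuit of size $s$ and depth $d$ they give an $r$-round protocol with $d^{1/r}\polylog(s)$ bits, hence $\polylog(s)$ bits with enough rounds. Their honest prover takes time $\poly(s)$, and their verifier evaluates the low-degree extension of the input at one point. To our knowledge this is the best previous unconditional bound for general circuits. We bring the communication within a factor $O(\log\log s)$ of the optimum and make the prover linear, although we use more rounds. Canetti, Riva and Rothblum \cite{CRR13} obtain efficient provers from Merkle trees, assuming collision-resistant hashing and a bounded cheater. Razborov \cite{Raz95} characterises circuit size by dag-like communication games, which are charged for their number of states and whose plays may be as long as the circuit is deep.

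The idea of bisecting a computation by comparing fingerprints, while hiding the relevant key from a prover, is due to Feige and Kilian. Our fingerprints form the linear hash tree that Cormode, Thaler and Yi \cite{CTY11} use in streaming proofs, a relative of sum-check \cite{LFKN92}. In their setting the verifier computes a trusted hash itself. Here it has to obtain one from a debater who may be lying. Our solution is a symmetry argument. One debater receives two keys and is not told which of them steers the bisection. He cannot find out without first treating the keys differently, and the verdict depends on which way he first does so. Each bisection step then needs only three field elements of $O(\log\log s)$ bits.

Finally, we return to the measure of \cite{BIMNPS26}, the number of bits that the judge reads. A different protocol brings this down to $O(\log s)$ for fan-in two circuits, within a debate of total length $O(\log^3 s)$.

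\textbf{Organisation.} Section~\ref{sec:def} sets up the model and three basic lemmas. Section~\ref{sec:upper} gives the main protocol. Section~\ref{sec:size} proves the converse, shows what is lost without privacy, and treats oracles. Section~\ref{sec:read} reduces the reading cost. Section~\ref{sec:conclusion} lists open problems.

\section{Definitions}\label{sec:def}

Logarithms are to base two. Fix $f:\{0,1\}^n\to\{0,1\}$. Two provers know the input $x$. \textbf{Alice} argues that $f(x)=0$, and \textbf{Bob} argues that $f(x)=1$. The one who is right is called \emph{honest}. The verifier $V$ does not know $x$, and has secret coins $\rho$.

A debate follows a fixed sequence of steps. In each step, $V$ sends one bit to a specified prover, or receives one bit from a specified prover, or queries a bit of $x$ at a position of its choice. At the end $V$ outputs $0$ (Alice wins) or $1$ (Bob wins). Everything that $V$ does is a function of $\rho$ and of the bits it has received or queried so far.

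In a \emph{private} debate, a prover sees only the messages between itself and $V$. In a \emph{public} debate, each prover sees all messages. A strategy is any rule, possibly randomised and depending on $x$, that chooses a prover's next bit from everything it has seen.

\begin{definition}[Private debate complexity]
A debate \emph{decides} $f$ if, for every $x$, the honest prover has a strategy that wins with probability at least $2/3$ against every strategy of the opponent. Its \emph{cost} is the total number of steps. Its \emph{reading cost} is the number of steps in which $V$ receives or queries a bit. $\PDC(f)$ is the least cost of a private debate that decides $f$.
\end{definition}

Longer messages are sent bit by bit, and unused steps are filled with zeros. In our protocols the honest strategy is to answer every question truthfully. Since this strategy is fixed, the analysis may assume that the opponent is deterministic.

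\begin{definition}[Query circuit]
A \emph{query circuit} of size $s$ and fan-in $\lambda$ is a sequence of $s$ gates, each taking at most $\lambda$ earlier gates as inputs. If the inputs of gate $u$ have values $\xi$, then its value $w(u)\in\{0,1\}$ is either a fixed function of $\xi$, or $x_{\pi_u(\xi)}$ for a fixed function $\pi_u$. The last gate is the output.
\end{definition}

An ordinary circuit has $\lambda=2$ and reads $x$ through gates with no inputs. We write $\size(f)$ for the least size of an ordinary circuit for $f$, counting those gates. An oracle circuit is the case in which $x$ is the truth table of an oracle $\mathcal O:\{0,1\}^\lambda\to\{0,1\}$.

\begin{definition}[Claims and disputes]
A prover's \emph{claim} for a quantity is a value that the prover has stated for it, or that $V$ has derived from that prover's earlier claims by a valid identity. A quantity is \emph{disputed} if the provers have different claims for it. A gate $u$ is disputed if $w(u)$ is.
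\end{definition}

All claims of the honest prover are true, so in a dispute the dishonest prover's claim is false. The output gate is disputed from the start.

\subsection{Some basic features of private debates}

The first lemma is the usual binary search on a parity.

\begin{lemma}[Halving]\label{lem:halving}
Suppose that $\bigoplus_{u\in S}w(u)$ is disputed, for a set $S$ of gates known to all parties. With $O(\log(|S|+2))$ bits, $V$ either identifies the honest prover with certainty or finds a disputed gate in $S$.
\end{lemma}

\begin{proof}
If $S$ is empty, the honest prover is the one who claimed $0$. If $|S|=1$, we are done. Otherwise split $S$ into halves $S_0,S_1$ and ask both provers for the parity of $S_0$. If their answers differ, continue with $S_0$. If they agree, the derived claims for $S_1$ differ, so continue with $S_1$. In both cases $V$ tells the provers which half it chose.
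\end{proof}

The next lemma moves a dispute back by one gate. For ordinary circuits $V$ could simply ask both provers for the two input values. The extra work ensures that a long oracle question is spoken only once.

\begin{lemma}[Examining a gate]\label{lem:gate}
For circuits of fan-in $\lambda\ge2$, there is a procedure that starts from a disputed gate $u$, uses fresh coins, and ends either with a disputed input gate of $u$ or with a final ruling. The probability that it ends with a wrong ruling is at most $1/32$. It exchanges $O(\log\lambda)$ bits, except that just before a ruling it may use $\lambda$ more bits from Alice and one query to $x$.
\end{lemma}

\begin{proof}
Let $\xi\in\{0,1\}^d$, with $d\le\lambda$, be the true values of the inputs of $u$. Take a field $E$ of characteristic two with $32\lambda\le|E|<64\lambda$, and for $r\in E$ put $\phi_r(\xi)=\sum_i\xi_ir^{i-1}$. Every bit of $\phi_r(\xi)$ is the parity of a set of input gates of $u$.

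$V$ draws independent uniform $r_1,\dots,r_{32}\in E$ and a secret uniform index $i^*$. Bob receives all the $r_i$, and Alice receives all but $r_{i^*}$. Each reports $\phi_r(\xi)$ for every $r$ received. If the reports differ on a common $r$, then some bit of $\phi_r(\xi)$ is disputed. $V$ names this bit and applies Lemma~\ref{lem:halving}, which gives a correct ruling or a disputed input gate.

Otherwise Alice states the input values; call her string $\xi'$. $V$ evaluates gate $u$ on $\xi'$, making at most one query. It rules for Alice if the result equals her claim for $w(u)$ and $\phi_{r_{i^*}}(\xi')$ equals Bob's report. Otherwise it rules for Bob.

If Alice is honest, a wrong ruling requires that Bob's only false report is the one with index $i^*$. His reports are independent of $i^*$, so this has probability at most $1/32$. If Bob is honest, Alice's claim for $w(u)$ is false, so a wrong ruling requires $\xi'\ne\xi$ and $\phi_{r_{i^*}}(\xi')=\phi_{r_{i^*}}(\xi)$. Her view is independent of $r_{i^*}$, so this has probability at most $\lambda/|E|\le1/32$.
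\end{proof}

A ruling ends the debate. A protocol that examines several gates therefore needs only one block of $\lambda+1$ steps for $\xi'$ and the query. We put this block at the very end. When it is needed, $V$ signals Alice and idles until then.

The last lemma adapts the lower bound of \cite{BIMNPS26} to our model.

\begin{lemma}\label{lem:lower}
If $f$ depends on $n'\ge1$ variables, then every private or public debate that decides $f$ has reading cost $\ell\ge\log(n'/3)$.
\end{lemma}

\begin{proof}
For fixed coins $\rho$, the behaviour of $V$ is described by a binary tree of depth $\ell$. The set $Q_\rho$ of positions of $x$ that it could ever query thus has size less than $2^\ell$. Suppose that $x,x'$ differ only at position $i$, with $f(x)=0$ and $f(x')=1$. Let Alice play her winning strategy for $x$, and let Bob play his for $x'$. Then $V$ outputs $0$ with probability at least $2/3$ when the input is $x$, and at most $1/3$ when it is $x'$. The two executions coincide unless $i\in Q_\rho$. Hence $\Pr[i\in Q_\rho]\ge1/3$, and summing over $i$ gives $2^\ell\ge n'/3$.
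\end{proof}

\section{The Circuit Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $f$ have a query circuit of size $s\ge4$ and fan-in $\lambda$, where $2\le\lambda\le s$. Then
\[
\PDC(f)\le\lambda+O(\log s\log\log s).
\]
The verifier makes at most one query to $x$. It looks up the inputs of at most two gates, evaluates at most one gate, and otherwise runs in time $\poly(\lambda,\log s)$. The honest prover evaluates the circuit once and performs $O(s)$ further operations in fields of size $O(s)$.
\end{theorem}

The verifier would like to find the \emph{first} gate on which the provers differ, since they must agree on its inputs. It searches for this gate by comparing hashes. A prover who knows the hash key can lie about gates without changing the hashes, so the search may end at a gate with a disputed input. This shows that someone has hidden a lie from the key, but it does not show who. A second key will identify the culprit.

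\subsection{The protocol}

Let $m=\lceil\log s\rceil$, and append copies of the output gate until there are $2^m$ gates. Identify the gates, in order, with the strings of $\{0,1\}^m$ in lexicographic order. They are the leaves of a binary tree whose nodes are the strings of length at most $m$. The output gate is $1^m$. We write $u_{\le j}$ and $u_{<j}$ for the prefixes of $u$ of lengths $j$ and $j-1$.

Let $\F$ be a field of characteristic two and size $q$, where $8m\le q<16m$. A \emph{key} is a vector $z\in\F^m$. It gives every node a \emph{label}:
\begin{equation}\label{eq:label}
L_z(u)=w(u)\quad\text{for }|u|=m,\qquad\quad
L_z(p)=z_j\,L_z(p0)+L_z(p1)\quad\text{for }|p|=j-1<m.
\end{equation}
Labels at depth $j$ depend only on the coordinates $z_{j+1},\dots,z_m$.

One \emph{run} consists of the following steps.

\begin{enumerate}
\item \textbf{Keys.} $V$ draws independent uniform keys $z^0,z^1$ and a secret uniform bit $\beta$. It sets $z=z^\beta$ and $y=z^{1-\beta}$. It sends $z$ to Alice and the pair $(z^0,z^1)$ to Bob.

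\item \textbf{Descent.} $V$ chooses a leaf $u$ one bit at a time. Round $j=1,\dots,m$ concerns the node $u_{<j}0$. Alice states its label under $z$. Bob states its labels under both $z^0$ and $z^1$. If their claims under $z$ differ, $V$ sets $u_j=0$. Otherwise it sets $u_j=1$. It sends $u_j$ to both provers, and stores Bob's claim under $y$ as $B_j$.

\item \textbf{Examination.} The gate $u$ is disputed (Lemma~\ref{lem:descent} below), and $V$ examines it by Lemma~\ref{lem:gate}. A ruling ends the debate. Otherwise $V$ has a disputed gate $v<u$. Let $A_m$ be Alice's claim for $w(v)=L_y(v)$.

\item \textbf{Ascent.} For $j=m,m-1,\dots,2$, Alice states the label under $y$ of the sibling of $v_{\le j}$, and only then does $V$ send her $y_j$. Using \eqref{eq:label}, $V$ combines her statement with $A_j$ to get her claim $A_{j-1}$ for $L_y(v_{\le j-1})$.

\item \textbf{Comparison.} Let $k$ be the first position at which $u$ and $v$ differ, so that $u_k=1$ and $v_k=0$. Let
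\[
J=\{j\le k: v_j=0\}.
\]
For $j\in J$ we have $v_{\le j}=u_{<j}0$, so $A_j$ and $B_j$ are claims for the same label. Bob \emph{passes} if $A_j\ne B_j$ for every $j\in J$. Otherwise he \emph{fails}.
\end{enumerate}

An honest Alice can answer in step 4, because at depth $j$ she already knows $y_{j+1},\dots,y_m$.

The debate consists of two runs with independent coins. Unless a ruling occurs, Bob wins if he passes both runs, and Alice wins otherwise.

\subsection{Analysis}

\begin{lemma}\label{lem:descent}
The descent ends at a disputed gate.
\end{lemma}

\begin{proof}
We show by induction on $j$ that either $u_{\le j}=1^j$ or $L_z(u_{\le j})$ is disputed. This is trivial for $j=0$. Let $p=u_{<j}$. If $u_j=0$, then $L_z(p0)$ is disputed by the rule for $u_j$. If $u_j=1$ and $p=1^{j-1}$, there is nothing to prove. In the remaining case the claims for $L_z(p)$ differ and those for $L_z(p0)$ agree. So the derived claims for $L_z(p1)=L_z(p)-z_jL_z(p0)$ differ. Finally, the output gate $1^m$ is disputed from the start.
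\end{proof}

The next two lemmas hold conditionally on any history preceding the run.

\begin{lemma}[Honest Bob]\label{lem:bob}
If Bob is honest, the probability that a run reaches the comparison and Bob fails is at most $1/8$.
\end{lemma}

\begin{proof}
Bob's claims under $z$ are the true labels. Hence $u$, $v$ and Alice's view before the ascent are determined by $z$ and the coins of the examination, and $y$ is independent of these. In particular, $y_j$ is uniform given her view when she states the sibling label at depth $j$.

Since $v$ is disputed, $A_m$ is false. Suppose that $A_j$ differs from the truth by $e\ne0$, and that her sibling claim differs from the truth by $e'$. Then the error in $A_{j-1}$ is $y_je+e'$ if $v_j=0$, and $y_je'+e$ if $v_j=1$. Each of these is a nonzero polynomial of degree at most one in $y_j$, and so vanishes with probability at most $1/q$. Thus, except with probability $m/q\le1/8$, every $A_j$ is false. Every $B_j$ is true, so in that case Bob passes.
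\end{proof}

\begin{lemma}[Honest Alice]\label{lem:alice}
If Alice is honest, the probability that a run reaches the comparison and Bob passes is at most $1/2$.
\end{lemma}

\begin{proof}
All of Alice's claims are true. So $u_j=0$ exactly when Bob's claim under $z$ in round $j$ is false, and Bob passes exactly when his claim under $y$ is false in every round $j\in J$. Call a round \emph{split} if exactly one of his two claims in it is false.

We first show that \emph{if Bob passes, then some round is split, and in the first split round his false claim is the one under $y$.} In round $k$ his claim under $z$ is true, because $u_k=1$. His claim under $y$ is false, because $k\in J$. So round $k$ is split, and the first split round $j$ satisfies $j\le k$. Suppose that the false claim in round $j$ were the one under $z$. Then $u_j=0$, so $j<k$ and $v_j=u_j=0$. Hence $j\in J$. But his claim under $y$ in that round is true, so he fails, a contradiction.

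Now fix $z^0$, $z^1$ and Bob's deterministic strategy, and compare the descents for $\beta=0$ and $\beta=1$. In a round that is not split, $u_j$ is the same for both values of $\beta$. By induction, Bob has the same view and makes the same claims in the two descents, up to and including the first split round. So whether a split round exists does not depend on $\beta$. Nor does the superscript $i$ for which his claim under $z^i$ is false in the first such round. By the previous paragraph he can pass only if $y=z^i$, that is, only if $\beta=1-i$. This has probability $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two examinations give a wrong ruling with total probability at most $1/16$. Apart from this, an honest Bob loses only by failing a run, which has probability at most $1/4$ by Lemma~\ref{lem:bob}. An honest Alice loses only if Bob passes twice, which has probability at most $1/4$ by Lemma~\ref{lem:alice}. The error is at most $5/16<1/3$.

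In one run, the keys take $3m$ field elements, the descent takes $3m$ field elements and $2m$ bits, and the ascent takes fewer than $2m$ field elements. Each element has $O(\log m)$ bits. The examination takes $O(\log\lambda)=O(m)$ bits. Adding the final block of $\lambda+1$ steps gives cost $\lambda+O(m\log m)$. The bounds on the verifier follow from the description.

For any key, all the labels can be computed from the leaves upwards with fewer than $2^m$ multiplications and as many additions. In each run a prover does this for two keys; Alice does it for $y$ one level at a time. The examination takes $O(\lambda)$ operations in $E$.
\end{proof}

\section{Private Debate and Circuit Size}\label{sec:size}

We now show that a short private debate yields a small circuit. The argument is a scaled-down form of the known inclusion of refereed games in $\mathsf{EXP}$. It uses the theorem of Koller and Megiddo \cite{KM92}: \emph{the value of a two-player zero-sum extensive-form game with perfect recall, given explicitly as a tree with rational probabilities and payoffs, can be computed in polynomial time.}

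\subsection{Characterising circuit size}

Our verifier may toss arbitrarily many coins, so we first reduce their number, following Newman \cite{New91}. A \emph{record} $\sigma$ lists the bits sent in all the communication steps of a debate. Let $I_x(\rho,\sigma)=1$ if $V$, on input $x$ and coins $\rho$ and when fed the provers' bits of $\sigma$, sends exactly its own bits of $\sigma$ and outputs $1$. Let $I_x(\rho,\sigma)=0$ otherwise. For any pair of deterministic strategies,
\begin{equation}\label{eq:value}
\Pr[V\text{ outputs }1]=\sum_{\sigma\text{ consistent with both strategies}}\mathbb E_\rho\, I_x(\rho,\sigma).
\end{equation}

\begin{lemma}\label{lem:coins}
In a private or public debate of cost $c$, the coins can be replaced by a uniform choice from a fixed list of $N=O((n+c)4^c)$ coin strings, so that for every input and all strategies the probability of output $1$ changes by at most $1/12$.
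\end{lemma}

\begin{proof}
Sample $N$ coin strings independently. There are at most $2^{n+c}$ pairs $(x,\sigma)$. By Hoeffding's inequality and a union bound, some sample estimates every $\mathbb E_\rho I_x(\rho,\sigma)$ to within $2^{-c}/12$. The sum \eqref{eq:value} has at most $2^c$ terms, and randomised strategies are mixtures of deterministic ones.
\end{proof}

\begin{lemma}\label{lem:converse}
If $\PDC(f)\le c$, then $\size(f)\le\poly(n,2^c)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:coins}. For each $x$, the debate is now a zero-sum game with one chance move among $N$ options, followed by at most $c$ binary moves. Bob's payoff is the output of $V$. A prover's information set is the history of its own channel, so the game has perfect recall. Its value is at least $7/12$ if $f(x)=1$, and at most $5/12$ if $f(x)=0$.

The behaviour of $V$ on the $N$ coin strings is a table of size $\poly(n,2^c)$. From this table and $x$, an algorithm can build the game tree and compute its value in time $\poly(n,2^c)$. Convert this algorithm into a circuit and hard-wire the table.
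\end{proof}

\begin{theorem}\label{thm:char}
If $f$ depends on all of its $n\ge4$ variables, then
\[
\Omega(\log\size(f))\le\PDC(f)\le O(\log\size(f)\cdot\log\log\size(f)).
\]
For arbitrary families of Boolean functions,
\[
\{f:\PDC(f)=O(\log n)\}\subseteq\mathsf{P/poly}\subseteq\{f:\PDC(f)=O(\log n\log\log n)\}\subseteq\mathsf{SIZE}\big(n^{O(\log\log n)}\big).
\]
\end{theorem}

\begin{proof}
The upper bound and the middle inclusion follow from Theorem~\ref{thm:main} with $\lambda=2$. The outer inclusions follow from Lemma~\ref{lem:converse}. For the lower bound, let $c=\PDC(f)$. Lemma~\ref{lem:lower} gives $n\le3\cdot2^c$, so Lemma~\ref{lem:converse} gives $\size(f)\le2^{O(c)}$.
\end{proof}

Lower bounds thus transfer in both directions. A bound $\PDC(f)=\omega(\log n\log\log n)$ for a language in $\mathsf{NP}$ would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Conversely, any language that needs circuits of size $n^{\omega(\log\log n)}$ satisfies this bound.

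\subsection{Public debates measure depth}

The Karchmer--Wigderson game gives a public debate of cost $O(d+1)$ for any function of depth $d$ \cite{KW90,BIMNPS26}. Backward induction shows that public debates cannot do much better, even with secret coins.

\begin{theorem}\label{thm:public}
If $f$ is decided by a public debate of cost $c\ge2$, then $f$ has a fan-in two circuit of depth $O(c\log c)$.
\end{theorem}

\begin{proof}
Fix to $0$ the variables on which $f$ does not depend. By Lemma~\ref{lem:lower} at most $3\cdot2^c$ variables remain, so Lemma~\ref{lem:coins} gives a list of $N=2^{O(c)}$ coin strings. Consider the binary tree of records. Label the leaf $\sigma$ with $\sum_\rho I_x(\rho,\sigma)$, where $\rho$ ranges over the list. Label an internal node with the minimum of its children if Alice speaks there, the maximum if Bob does, and the sum if $V$ does. Both provers know the current node. So by \eqref{eq:value} and induction on the tree, the root label is $N$ times the value of the game. Comparing it with $N/2$ decides $f(x)$.

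Each $I_x(\rho,\sigma)$ is a decision tree of depth at most $c$ in $x$. A leaf label can therefore be computed in depth $O(c+\log N)=O(c)$. All labels have $O(c)$ bits, so each of the at most $c$ levels above the leaves adds depth $O(\log c)$.
\end{proof}

Theorem~\ref{thm:main} therefore fails for public debates, unless every function in $\mathsf{P/poly}$ has circuits of depth $O(\log n\,(\log\log n)^2)$.

\subsection{Computations that consult a human}

\begin{corollary}\label{cor:oracle}
Fix a deterministic oracle Turing machine. Suppose that on a given input it asks only questions of length $\lambda\ge2$, and halts within $T\ge\max(\lambda,4)$ steps for every oracle. Let $f$ be its output as a function of the $2^\lambda$ oracle answers. Then
\[
\PDC(f)\le\lambda+O(\log T\log\log T),
\]
with one oracle call by the verifier. If $f$ depends on every answer, then $\PDC(f)>\lambda-2$. If in addition $\log T\log\log T=o(\lambda)$, then $\PDC(f)=(1+o(1))\lambda$.
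\end{corollary}

\begin{proof}
The computation tableau, with one query gate for each time step, is a query circuit of size $\poly(T)$ and fan-in $\lambda$. Apply Theorem~\ref{thm:main} for the upper bound, and Lemma~\ref{lem:lower} with $n'=2^\lambda$ for the lower bound.
\end{proof}

Short computations can depend on every answer. An example, for $\lambda\ge3$, is $\mathcal O(\mathcal O(e_1)\cdots\mathcal O(e_\lambda))$, where the $e_i$ are the unit vectors.

\medskip
\noindent\textbf{Remark on relativisation.} The tableau of an exponential-time machine has wiring computable in polynomial time. Theorem~\ref{thm:main} therefore also gives a proof of the Feige--Kilian theorem that $\mathsf{EXP}$ has polynomial-time referees. This proof holds relative to every oracle, provided that the machine's questions have polynomial length.

\section{Logarithmic Reading Cost}\label{sec:read}

The $\log\log$ factor can be removed from what the verifier reads if the verifier sends longer keys.

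\begin{theorem}\label{thm:read}
Let $f$ have a query circuit of size $s\ge4$ and fan-in $\lambda$, where $2\le\lambda\le s$. Then $f$ is decided by a private debate with reading cost $\lambda+O(\log s)$, cost $\lambda+O(\log^3s)$, and at most one query to $x$. The honest prover evaluates the circuit once and takes $s\cdot\polylog(s)$ further time.
\end{theorem}

In particular, every family in $\mathsf{P/poly}$ has private debates of cost $O(\log^3n)$ and reading cost $O(\log n)$. By Lemma~\ref{lem:lower}, this reading cost is optimal up to a constant factor for functions that depend on all their variables.

The protocol uses constant-length fingerprints with fresh keys in every test. Some tests will mislead the verifier, so it searches by the weighting method for binary search with lies \cite{RMKWS80}. Its last step is the standard self-correction of a linear function.

\begin{proof}
Let $m=\lceil\log s\rceil$, and let $\F$ and $q$ be as in Section~\ref{sec:upper}. Put $h=\lceil m/\log m\rceil$. Then $h\le m$, $m^h\ge s$ and $h\log q=O(m)$. Number the gates $1,\dots,s$, and give each gate $u$ a distinct address $(u_1,\dots,u_h)\in[m]^h$. For $0\le t\le s$ and $r_1,\dots,r_h\in\F^m$, define
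\[
P_t(r_1,\dots,r_h)=\sum_{u\le t}w(u)\prod_{j=1}^h r_j[u_j].
\]
This is linear in each $r_j$. For $v\le t$ we have $P_t(e_{v_1},\dots,e_{v_h})=w(v)$, where the $e_i$ are the unit vectors of $\F^m$.

A key now consists of independent uniform vectors $r_1,\dots,r_h$ and a uniform $\F_2$-linear map $g:\F\to\F_2^3$. It takes $O(m^2)$ bits. The \emph{fingerprint} at $t$ under this key is $g(P_t(r_1,\dots,r_h))$. Each of its three bits is the parity of a set of gates numbered at most $t$.

\medskip\noindent\emph{Tests.} To test $t$, the verifier draws $32$ fresh keys and secretly chooses one of them, uniformly, to withhold. It sends $t$ and all the keys to Bob. It sends $t$ and the $31$ keys that are not withheld to Alice. Each prover reports the fingerprint at $t$ under each key received. The test \emph{agrees} if the reports match on all $31$ common keys. If a test at $t=0$ disagrees, $V$ rules correctly at once, since the true fingerprints are zero.

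\medskip\noindent\emph{Search.} Give each $\theta\in\{1,\dots,s\}$ weight $1$, and repeat the following $5m$ times. Let $t\ge0$ be least such that $\{1,\dots,t+1\}$ carries at least half of the total weight, and test $t$. If the test disagrees, set the weights of all $\theta>t$ to zero. If it agrees, halve the weights of all $\theta\le t+1$. In both cases the total weight is multiplied by at most $3/4$.

Let $\tau\ge1$ be the least $t$ at which a test disagreed, or $s$ if none did. Call a test \emph{useful} if it agreed and had $t\ge\tau-1$. If there are $U$ useful tests, then the final weight of $\tau$ is exactly $2^{-U}$. Hence
\[
2^{-U}\le2^m(3/4)^{5m}\le2^{-m},
\]
so $U\ge m$, whatever the provers do.

\medskip\noindent\emph{Examination.} If no test disagreed, let $u=s$, which is a disputed gate. Otherwise the disagreeing test at $\tau$ gives a disputed parity. $V$ names it, and Lemma~\ref{lem:halving} gives a correct ruling or a disputed gate $u\le\tau$. Examine $u$ by Lemma~\ref{lem:gate}. Unless there is a ruling, $V$ now has a disputed gate $v\le\tau-1$.

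\medskip\noindent\emph{Comparison.} $V$ picks a useful test uniformly at random. Let $t\ge v$ be its position, which $V$ sends to Alice, and let $(r_1,\dots,r_h,g)$ be its withheld key. Let $A_0$ be Alice's claim for $w(v)=P_t(e_{v_1},\dots,e_{v_h})$. For $j=1,\dots,h$, the verifier draws a uniform $\gamma_j\in\F$ and sends her $r_j'=r_j-\gamma_je_{v_j}$. She states a value $a_j$ for
\[
P_t(r_1,\dots,r_{j-1},r'_j,e_{v_{j+1}},\dots,e_{v_h}).
\]
Then $V$ reveals $\gamma_j$ and sets $A_j=a_j+\gamma_jA_{j-1}$. By linearity, $A_j$ is her claim for $P_t(r_1,\dots,r_j,e_{v_{j+1}},\dots,e_{v_h})$. Alice wins if $g(A_h)$ equals Bob's report under the withheld key, and Bob wins otherwise.

\medskip\noindent\emph{Honest Alice.} Call a test \emph{poisoned} if it agrees although Bob's report under the withheld key is false. This requires exactly one of his $32$ reports to be false, and that key to be the withheld one. So each test is poisoned with probability at most $1/32$, and the expected number of poisoned tests is at most $5m/32$. Since $V$ picks among at least $m$ tests, it picks a poisoned one with probability at most $5/32$. Alice loses only in that event or by a wrong ruling. Her probability of losing is at most $6/32<1/3$.

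\medskip\noindent\emph{Honest Bob.} The withheld keys have no effect on Alice's view before the comparison, or on the choice of $v$ and of the useful test. Conditionally on these, the chosen key is uniform. So $r'_j$ is independent of $\gamma_j$, and $\gamma_j$ is uniform given Alice's view when she states $a_j$. The claim $A_0$ is false. If $A_{j-1}$ is false, exactly one value of $\gamma_j$ makes $A_j$ true. Thus $A_h$ is true with probability at most $h/q\le1/8$. The map $g$ is independent of the error in $A_h$, and sends a nonzero error to zero with probability $1/8$. Bob loses with probability at most $1/32+1/8+1/8<1/3$.

\medskip\noindent\emph{Cost.} The verifier reads $O(1)$ bits in each of the $5m$ tests, $O(m)$ bits in halving and examining, $h\log q=O(m)$ bits in the comparison, and the final block of $\lambda+1$ bits. It sends $O(m)$ keys of $O(m^2)$ bits each, and $O(m^2)$ other bits. The honest prover computes $O(m)$ values of the polynomials $P_t$ and $O(m)$ parities, each in time $s\cdot\polylog(s)$.
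\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deterministic computations, and at bounded error, keeping the debaters apart does nearly the work of cross-examination. The long transcript of a size-$s$ Boolean circuit is replaced by a conversation of $O(\log s\log\log s)$ bits, with linear work for the honest debater. Charging for every bit also gives debate two close counterparts in circuit complexity. The cost of a public debate matches depth, and the cost of a private debate matches the logarithm of size, in each case up to a factor logarithmic in that cost.

\subsection*{Open Problems}

\textbf{Practical Oversight}
\begin{itemize}
\item \textbf{Imperfect privacy.} Lemma~\ref{lem:alice} needs the bit $\beta$ to be hidden from Bob, and Lemma~\ref{lem:bob} needs $y$ to be hidden from Alice. What is the optimal cost if the dishonest prover may learn a few bits of the verifier's state?
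\item \textbf{Approximate agreement.} Our honest debater reproduces one fixed computation exactly. Which weaker notions of agreement between two arguments admit comparably short debates?
\end{itemize}

\noindent\textbf{Complexity Theory}
\begin{itemize}
\item \textbf{The remaining factor.} Is $\mathsf{P/poly}$ exactly the class with $\PDC(f)=O(\log n)$? Our protocol loses a factor $\log\log s$ because a false claim must survive $\log s$ levels of the ascent, which requires a field of size $\Omega(\log s)$.
\item \textbf{Reading against sending.} Can reading cost $O(\log s)$ and total cost $(\log s)^{1+o(1)}$ be achieved by one protocol?
\end{itemize}

\end{document}
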